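# Sharp Second-Order Communication Bounds for Parallel Symmetric Tensor Times Same Vector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to multiply a symmetric tensor of order $d$ and dimension $n$ by one vector in $d-1$ modes on $P$ processors. For $d=3$, Al Daas et al. proved a lower bound of about $2nP^{-1/3}-2n/P$ for load-balanced atomic algorithms and matched its leading term. We give sharper bounds for every fixed $d\ge2$. They cover all algorithms with $C^2$ messages that start from one evenly divided copy of the tensor.

If processors store tensor entries and $n\gg P^{1+1/d}$, the cost exceeds $2nP^{-1/d}-2n/P$ by at least $(2/d-o(1))nP^{-2/d}$ as $P\to\infty$. The constant $2/d$ is attained along an infinite sequence of $P$. If processors may store linear combinations of entries, we prove the lower bound $2nP^{-1/d}-2n/P-d-2$ and give an algorithm of cost $2nP^{-1/d}+O(nP^{-3/d})$ for every $P$. For $d\ge3$, in the same regime, coding the tensor therefore beats every balanced distribution of its entries. Our algorithms assume a divisibility condition on $n$ and that the tensor is already laid out.

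## 1 Introduction

A symmetric tensor of order $d$ has roughly $d!$ times fewer parameters than a general one. A parallel algorithm that stores each parameter once realizes this saving, but it must then bring the right vector data to each parameter. The Symmetric-Tensor-Times-Same-Vector (STTSV) computation
$$\mathbf y=\mathcal A\times_2\mathbf x\times_3\cdots\times_d\mathbf x$$
is the basic example. It dominates the higher-order power method and gradient methods for symmetric CP decomposition, both of which apply it many times to a fixed tensor.

Al Daas, Ballard, Grigori, Kumar, Rouse and Vérité [2] studied the case $d=3$. They assume that each product $a_{ijk}x_jx_k$ is formed on one processor (atomicity), that the iteration space is divided evenly, and that the data are not replicated. Their main theorem states that some processor communicates at least
$$2\left(\frac{n(n-1)(n-2)}{P}\right)^{1/3}-\frac{2n}{P}$$
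words, counting sends and receives together. For $P=q^3+q$ with $q$ a prime power, their algorithm has bandwidth cost $2nP^{-1/3}+2nP^{-2/3}+O(n/P)$. The coefficient of $nP^{-2/3}$ is thus $0$ in their lower bound and $2$ in their algorithm. They leave non-atomic algorithms and orders $d>3$ for future work.

We show that the best coefficient is $2/3$ if processors store entries of the tensor, and $0$ if they may store linear combinations of entries. Let $W$ be the largest number of words that a processor sends or receives, with the two directions counted separately. We assume $C^2$ messages, one copy of each vector, and one evenly divided copy of the tensor. Our contributions are to

1. prove $W\ge 2nP^{-1/d}-2n/P-d-2$ for every linear encoding of the tensor, without assuming atomicity or balanced arithmetic (Theorem 1);
2. add $\frac2d nP^{-2/d}-O(nP^{-5/(2d)}+P^{1-1/d})$ to this bound when processors store entries (Theorem 2), and do the same under the hypotheses of [2] (Corollary 3);
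3. attain the coefficient $2/d$ when $P=1+q+\dots+q^d$ for a prime power $q$ (Theorem 4);
4. give a coded algorithm with $W\le 2nP^{-1/d}+2(d-1)nP^{-3/d}$ for every $P$, and for $d\ge 3$ match both terms $2nP^{-1/d}-2n/P$ along an infinite sequence of $P$ (Theorem 5).

Items 3 and 4 assume a divisibility condition on $n$. They do not charge for laying out the tensor, which is done once for all input vectors.

Without atomicity there is no iteration space to project. We instead differentiate the messages, which shows that most of a processor's part of the tensor has zero gradient and a Hessian with a large kernel. Dimension counting then gives the first bound. The second also uses the fact that the index sets of different processors are forced to overlap. The coded algorithm avoids this overlap by replacing index sets with generic linear forms.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the geometric results used for the lower bounds of Section 5. Section 6 constructs the data distributions, Section 7 presents and analyzes the algorithm, and Section 8 concludes.

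## 2 Related Work

Hong and Kung [5] initiated the study of communication lower bounds, and Irony, Toledo and Tiskin [6] derived parallel bounds from the Loomis–Whitney inequality. Al Daas et al. used symmetric versions of such inequalities for matrices [3] and for STTSV [2], and matched them with partitions from finite geometries. Our algorithm keeps the gather, compute and reduce structure of [2]. Solomonik, Demmel and Hoefler [12] proved asymptotic bounds for all schedules of given bilinear algorithms for symmetric contractions.

Smooth real messages and the use of mixed second derivatives to count them are due to Abelson [1]; see also Luo and Tsitsiklis [8]. Lemma 5 applies this idea to all processors at once and separates the words that carry information about the tensor from those that carry information about the vector.

Distributing tensor entries is a hypergraph edge partitioning problem. For graphs, Kruglov et al. [7] and Yakunin et al. [14] study the replication factor, whose leading term is $\sqrt P$. For $d$-tuples, Maheri, Namboodiri and Elia [10] place the optimal number of indices per processor between $nP^{-1/d}$ and $4e\,nP^{-1/d}$. Covering $d$-sets by hyperplanes is a classical construction [4], and projective planes are used for partitioning in [3, 7]. Our contribution on this side is the matching second-order lower bound.

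Sending each processor one linear combination of the blocks of each operand is the idea behind the polynomial codes of Yu, Maddah-Ali and Avestimehr [15]. Soto [13] uses random combinations for tensor computations. Those codes add redundancy to tolerate slow or faulty workers. We use the idea without redundancy, to reduce bandwidth.

## 3 Notations and Preliminaries

Fix $d\ge2$. Constants in $O(\cdot)$ depend only on $d$. We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and
$$\theta=P^{-1/d},\qquad N=\binom{n+d-1}{d}.$$
Let $\mathcal F$ be the $N$-dimensional space of real forms of degree $d$ in $x_1,\dots,x_n$. We identify a symmetric tensor with the form
$$f(x)=\frac1d\sum_{i_1,\dots,i_d}a_{i_1\cdots i_d}\,x_{i_1}\cdots x_{i_d},$$
so that STTSV computes $y=\nabla f(x)$. For $Z\subseteq[n]$, put $x^Z=\prod_{i\in Z}x_i$.

**Definition 1.** A *layout* is a list of subspaces $U_1,\dots,U_P$ of $\mathcal F$ whose sum is direct. On input $f=\sum_pf_p$ with $f_p\in U_p$, processor $p$ stores $f_p$. The layout is *balanced* if $\bigoplus_p U_p=\mathcal F$ and $\dim U_p\ge\lfloor N/P\rfloor$ for all $p$. It is *entrywise* if every $U_p$ is spanned by monomials.

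An entrywise layout gives each distinct entry to one processor. A general balanced layout does the same after an invertible linear transformation of the $N$ entries, so it uses no more storage.

### 3.1 Parallel Computation Model

The $P$ processors have unlimited local memory and exchange point-to-point messages over a fully connected bidirectional network. Each $x_i$ starts on one processor and each $y_i$ must end on one processor. These two assignments are arbitrary.

**Definition 2.** A *smooth algorithm* is a finite sequence of real words, each with a fixed sender and receiver. Each word is a $C^2$ function of its sender's input and of the words that the sender has already received. Each output is a $C^2$ function of its owner's input and received words. The outputs must equal $\nabla f(x)$ on some nonempty open set of inputs $(f_1,\dots,f_P,x)$.

This includes all straight-line arithmetic programs, whatever partial results they share or recompute. It also includes branching programs that follow a single path on some open set. A regularity assumption is necessary, since otherwise one real number could encode many.

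The *cost* $W$ is the least number such that every processor sends at most $W$ words and receives at most $W$ words. It is a lower bound on the bandwidth cost along the critical path. For our algorithms the two are equal.

## 4 Geometric Results

### 4.1 Derivatives of a space of forms

Our first lemma takes the place of the symmetric projection inequality of [2]. We use the following case of Macaulay's theorem ([9]; see [16, Chapter 8]): for integers $m\ge1$ and $1\le k\le d$, any $\binom{m+d-1}{d}$ distinct monomials of degree $d$ have together at least $\binom{m+k-1}{k}$ monomial divisors of degree $k$. The reduction to monomials is the standard argument for generalized Wronskians.

**Lemma 1.** *Let $U\subseteq\mathcal F$ be a subspace with $\dim U\ge\binom{m+d-1}{d}$, where $m\ge1$ is an integer. For all $\bar x$ outside a proper algebraic subset of $\mathbb R^n$, the linear maps $g\mapsto\nabla g(\bar x)$ and $g\mapsto\nabla^2g(\bar x)$ on $U$ have ranks at least $m$ and $\binom{m+1}2$, respectively.*

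*Proof.* Take a basis $g_1,\dots,g_D$ of $U$. For $\alpha\in\mathbb N^n$, consider the row $r_\alpha=(\partial^\alpha g_1,\dots,\partial^\alpha g_D)$ over the field $\mathbb R(x)$. Order the multi-indices by total degree and then lexicographically. Let $\Delta$ consist of those $\alpha$ for which $r_\alpha$ is not in the span of the earlier rows. The rows of order $d$ have rank $D$ and all later rows vanish. Hence $|\Delta|=D$, and $|\alpha|\le d$ on $\Delta$.

If $r_\alpha=\sum_{\beta<\alpha}c_\beta r_\beta$, then differentiation gives
$$r_{\alpha+e_i}=\sum_{\beta<\alpha}\big((\partial_ic_\beta)r_\beta+c_\beta r_{\beta+e_i}\big),$$
which is again a combination of earlier rows. Thus $\Delta$ is closed under decreasing coordinates.

Let $h_k$ count the $\alpha\in\Delta$ with $|\alpha|\le k$. Introduce a new variable $x_0$. The $D$ monomials $x_0^{d-|\alpha|}x^\alpha$, $\alpha\in\Delta$, have at most $h_k$ divisors of degree $k$. Macaulay's theorem gives $h_k\ge\binom{m+k-1}k$ for $1\le k\le d$.

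By construction, $h_k$ is the rank of the rows of order at most $k$. Euler's identity $(d-|\alpha|)r_\alpha=\sum_ix_ir_{\alpha+e_i}$ shows that the rows of order exactly $k$ have the same rank. They therefore have a minor of size $h_k$ that is a nonzero polynomial. Taking $k=1,2$ proves the lemma. ∎

For a space spanned by monomials, we can recover an actual set of indices from information about derivatives.

**Lemma 2.** *Let $U\subseteq\mathcal F$ be spanned by monomials, and let $F$ be the family of $d$-sets $Z$ with $x^Z\in U$. Let $\bar x$ have no zero coordinate. Suppose that subspaces $K\subseteq U$ and $V\subseteq\mathbb R^n$, of codimensions $s$ and $v$, satisfy*
$$\nabla g(\bar x)=0,\qquad\nabla^2g(\bar x)\,\xi=0\qquad(g\in K,\ \xi\in V).\tag{1}$$
*Then some $S\subseteq[n]$ with $|S|\le\min(s,v)$ contains all but at most $(d-1)n^{d-1}+sn^{d-2}$ members of $F$.*

*Proof.* Call $I\subseteq[n]$ *free* for a subspace $L\subseteq\mathbb R^n$ if the coordinate projection $L\to\mathbb R^I$ is onto. Every $L$ has a free set of size $\dim L$. Let $L_Z$ consist of the vectors of $L$ that vanish on $Z$. If $I$ is free for $L$, the image of $L_Z$ in $\mathbb R^I$ has codimension at most $|Z|$. So $L_Z$ has a free set $I_Z\subseteq I$ with $|I\setminus I_Z|\le|Z|$.

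We give two choices of $S=[n]\setminus I$, of sizes at most $s$ and at most $v$. In each case we count the members of $F$ that meet $I$.

First let $L$ be the orthogonal complement of $\{\nabla g(\bar x):g\in U\}$. Its codimension is at most $s$, so it has a free set $I$ with $|I|\ge n-s$. Suppose $|Z|=d-1$ and $Z\cup\{i\}\in F$. Every $\xi\in L_Z$ satisfies
$$0=\nabla(x^Zx_i)(\bar x)\cdot\xi=\bar x^Z\xi_i,$$
so $i\notin I_Z$. Hence at most $(d-1)n^{d-1}$ members of $F$ meet $I$.

Next let $I$ be free for $V$ with $|I|=n-v$, and fix $Z$ with $|Z|=d-2$. Let $U'$ be spanned by the monomials $x^Zx_ix_j$ with $Z\cup\{i,j\}\in F$ and $i\in I_Z$. We claim that $U'\cap K=0$.

Write an element of $U'\cap K$ as $\frac12x^Z\,x^{\mathsf T}Hx$. Here $H$ is symmetric, its rows in $Z$ vanish, and $H_{ij}=0$ unless $i$ or $j$ lies in $I_Z$. For $\xi\in V_Z$, the coordinates of (1) outside $Z$ give $\bar x^ZH\xi=0$. Since $I_Z$ is free for $V_Z$, any row of $H$ supported on $I_Z$ vanishes. This applies to all rows indexed outside $I_Z$. By symmetry it then applies to the remaining rows, so $H=0$.

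Thus $\dim U'\le s$. At most $(d-2)n$ further pairs $\{i,j\}$ meet $I\setminus I_Z$. Summing over $Z$, at most $n^{d-2}(s+(d-2)n)$ members of $F$ meet $I$. ∎

### 4.2 Overlap in coverings

We next show that sets of density about $t$ cannot cover almost all pairs without an excess of about $t$. The proof is a second moment count in the spirit of Fisher's inequality.

**Lemma 3.** *Let $0<t\le1$, and let $T_1,\dots,T_L\subseteq[n]$ have sizes between $tn$ and $t(1+\sqrt t)n$. Let $k(i,j)$ count the sets containing both $i$ and $j$. For independent uniform $i,j\in[n]$, put $u=\Pr[k(i,j)=0]$ and $w=\mathbb E(k(i,j)-1)_+$. Then*
$$w\ge t\big(1-19(\sqrt t+u)\big).$$

*Proof.* Put $\delta=\sqrt t+u$. We may assume $w\le t$ and $\delta\le1/4$. Let $k(i)$ count the sets containing $i$. We have
$$tk(i)\le\mathbb E_jk(i,j)\le t(1+\sqrt t)k(i),\qquad 1-u\le\mathbb Ek(i,j)\le1+t.$$
It follows that $Lt^2\le1+t$ and $t\,\mathbb Ek(i)\ge1-\delta$. Jensen's inequality also gives $\mathbb E(tk(i)-1)_+\le w\le t$.

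Let $B=\{i:tk(i)\le1+\sqrt t\}$. Outside $B$ we have $tk(i)\le(1+t^{-1/2})(tk(i)-1)$. These indices therefore contribute at most $t+\sqrt t\le2\delta$ to $t\,\mathbb Ek(i)$, and
$$a:=\mathbb E[k(i)1_B(i)]\ge(1-3\delta)/t.$$
Put $\mu_{ll'}=|T_l\cap T_{l'}\cap B|/n$. Summing over ordered pairs,
$$\sum_{l\ne l'}\mu_{ll'}=\mathbb E[k(i)(k(i)-1)1_B(i)]\ge a(a-1)\ge(1-4\delta)^2/t^2.$$
By the Cauchy–Schwarz inequality, and because $k(i,j)\le k(i)$,
$$\frac{(1-4\delta)^4}{(1+t)^2}\le\sum_{l\ne l'}\mu_{ll'}^2=\mathbb E\big[k(i,j)(k(i,j)-1)1_B(i)1_B(j)\big]\le\frac{1+\sqrt t}{t}\,w.$$
Hence $w\ge t(1-4\delta)^4(1-\delta)^3\ge t(1-19\delta)$. ∎

**Lemma 4.** *Let $S_1,\dots,S_P\subseteq[n]$ and $\eta\ge0$. Suppose there are pairwise disjoint sets $G_p\subseteq S_p^d$ with $|G_p|\ge(1-\eta)n^d/P$. Then*
$$\frac1{Pn}\sum_p|S_p|\ge\theta+\frac{\theta^2}d-O(\theta^{5/2}+\eta\theta).$$

*Proof.* Shrink all the $G_p$ to the size of the smallest one, and write this size as $(tn)^d$. Then $(1-\eta)\theta\le t\le\theta$ and $|S_p|\ge tn$. This already proves the claim if $\eta>\theta$ or $\theta>1/2$. So assume $\eta\le\theta\le1/2$, which gives $0<\theta\le2t$.

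Write $|S_p|=tn(1+\varepsilon_p)$ with $\varepsilon_p\ge0$, and let $\bar\varepsilon$ be the mean of the $\varepsilon_p$. It suffices to prove $\bar\varepsilon\ge t/d-O(t^{3/2})$, so we may assume $\bar\varepsilon\le t$.

Call $p$ *small* if $\varepsilon_p\le\sqrt t$. At least $(1-\sqrt t)P$ indices are small. For $z\in[n]^d$, let $k(z)$ count the small $p$ with $z\in S_p^d$. Let $G$ be the union of the $G_p$ over small $p$. For uniform $z$,
$$\Pr[k(z)=0]\le1-(1-\sqrt t)(1-\eta)\le3\sqrt t.$$
Since $k\ge1_G$ and $Pt^d\le1$,
$$\mathbb E(k-1)_+\le\mathbb E(k-1_G)=t^d\sum_{p\text{ small}}\big((1+\varepsilon_p)^d-1\big)\le d(1+\sqrt t)^{d-1}\bar\varepsilon.$$

Now fix $z_1,\dots,z_{d-2}$ and apply Lemma 3 to the sets $S_p$, with $p$ small, that contain all of them. Its conclusion is linear in $u$ and $w$. Averaging over $z_1,\dots,z_{d-2}$ therefore gives $\mathbb E(k-1)_+\ge t(1-76\sqrt t)$. The two estimates together yield $\bar\varepsilon\ge t/d-O(t^{3/2})$. ∎

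## 5 Memory-Independent Communication Bounds

Both lower bounds rest on the next lemma. Informally, $s_p$ measures what processor $p$ reveals about its part of the tensor, and $v_p$ measures what it knows about the vector. The lemma says that these must be paid for separately, even if messages mix the two kinds of data.

**Lemma 5.** *Consider a smooth algorithm, on any layout, that has cost $W$ and sends $M$ words in total. Let $(\bar f,\bar x)$ lie in the open set on which it is correct. Then there are subspaces $K_p\subseteq U_p$ and $V_p\subseteq\mathbb R^n$ that satisfy (1) and whose codimensions $s_p$ and $v_p$ obey*
$$s_p\le W+n,\qquad\sum_p(s_p+v_p)\le M+2n.$$

*Proof.* Treat the outputs as $n$ more words, sent to an outside observer. Regard all words $w_1,\dots,w_{M+n}$ as functions of the whole input. All derivatives below are taken at $(\bar f,\bar x)$.

Let $K_p$ consist of the directions $g\in U_p$ with $Dw_\tau(g)=0$ for every $\tau$. Let $B_p$ consist of the directions $\zeta$ in the whole input space that leave the input of $p$ unchanged and satisfy $Dw_\tau(\zeta)=0$ for every word received by $p$. Let $V_p$ be the set of $x$-components $\zeta_x$ of these directions.

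*Step 1: condition (1).* Fix $g\in K_p$ and $\zeta\in B_p$. We show by induction on $\tau$ that $D^2w_\tau(g,\zeta)=0$. Write $w_\tau=h(\sigma)$, where $\sigma$ lists the sender's input and the words it has received so far. Then
$$D^2w_\tau(g,\zeta)=D^2h\big(D\sigma(g),D\sigma(\zeta)\big)+Dh\big(D^2\sigma(g,\zeta)\big).$$
The last term vanishes, because each component of $\sigma$ is an input coordinate or an earlier word. If the sender is $p$, then $D\sigma(\zeta)=0$. Otherwise $D\sigma(g)=0$. So the first term vanishes too.

The last $n$ words form $y=\nabla f(x)$. For these, $Dy(g)=\nabla g(\bar x)$ and $D^2y(g,\zeta)=\nabla^2g(\bar x)\zeta_x$. This proves (1).

*Step 2: counting $s_p$.* Call a word with sender $p$ *fresh* if its differential, restricted to $U_p$, is outside the span of the restrictions to $U_p$ of all earlier differentials. By the chain rule, a word whose sender is not $p$ never enlarges this span. Hence $p$ sends exactly $s_p$ fresh words, and $s_p\le W+n$.

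*Step 3: counting $v_p$.* Suppose that $p$ owns $n_p$ entries of $x$ and receives $R_p$ words, of which $\phi_p$ are fresh. Put $U_{-p}=\bigoplus_{o\ne p}U_o$.

The differentials of these $\phi_p$ words are linearly independent on $U_{-p}$. Indeed, given a nontrivial relation, take the latest word in it and restrict to $U_o$, where $o$ is its sender. This contradicts its freshness. Therefore
$$\dim(B_p\cap U_{-p})\le\dim U_{-p}-\phi_p.$$
On the other hand, $\dim B_p\ge\dim U_{-p}+n-n_p-R_p$. The projection $B_p\to V_p$ has kernel $B_p\cap U_{-p}$, so
$$v_p\le n_p+R_p-\phi_p.$$
The observer receives only $n$ words, so $\sum_p\phi_p\ge\sum_ps_p-n$. Summing over $p$, with $\sum_p n_p=n$ and $\sum_p R_p=M$, completes the proof. ∎

### 5.1 Communication Lower Bounds

**Theorem 1.** *Let $d\ge2$. For all $n$ and $P$, every smooth STTSV algorithm on a balanced layout satisfies*
$$W\ge\frac MP\ge\frac{2n}{P^{1/d}}-\frac{2n}P-d-2,$$
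*where $M$ is the total number of words sent.*

*Proof.* Let $m\ge0$ be the largest integer with $\binom{m+d-1}d\le\lfloor N/P\rfloor$. Then $\binom{m+d}d>N/P$. By the inequality of arithmetic and geometric means,
$$\Big(m+\frac{d+1}2\Big)^d\ge(m+1)\cdots(m+d)>\frac{n^d}P.$$
Thus $2m-1>2n\theta-d-2$, and there is nothing to prove if $m=0$.

Otherwise, choose an input in the open set of correctness such that Lemma 1 holds at $\bar x$ for every $U_p$, and apply Lemma 5. The gradient map vanishes on $K_p$, so $s_p\ge m$. The symmetric matrices that annihilate $V_p$ form a space of dimension $\binom{v_p+1}2$, so
$$\binom{m+1}2\le s_p+\binom{v_p+1}2.$$
If $v_p\ge m$, then $s_p+v_p\ge2m$. If $v_p<m$, then
$$s_p\ge(v_p+1)+\dots+m\ge m+(m-v_p-1).$$
In both cases $s_p+v_p\ge2m-1$. Lemma 5 now gives $M\ge P(2m-1)-2n$. ∎

Every word is both sent and received. If the two directions are added, as in the lower bound of [2], Theorem 1 gives $4nP^{-1/d}-4n/P-O(1)$. The theorem also covers the two-stage method raised in [2, Section 8], which forms $\mathcal A\times_2\mathbf x$ first. On a balanced layout, that method cannot improve the leading term.

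When processors store entries, more communication is needed.

**Theorem 2.** *Let $d\ge2$. Every smooth STTSV algorithm on a balanced entrywise layout satisfies*
$$W\ge\frac{2n}{P^{1/d}}+\frac2d\cdot\frac n{P^{2/d}}-\frac{2n}P-O\Big(\frac n{P^{5/(2d)}}+P^{1-1/d}\Big).$$
*The error term is $o(nP^{-2/d})$ when $P\to\infty$ and $n/P^{1+1/d}\to\infty$.*

*Proof.* We may assume $W\le3n$. Let $F_p$ be the family of $d$-sets $Z$ with $x^Z\in U_p$. These families are disjoint. At most $n^{d-1}$ monomials of degree $d$ have a repeated variable, so
$$|F_p|\ge\frac{n^d}{d!\,P}-O(n^{d-1}).\tag{2}$$

Apply Lemma 5 at an input where $\bar x$ has no zero coordinate. Since $s_p\le4n$, Lemma 2 gives a set $S_p$ with $|S_p|\le\min(s_p,v_p)$ that contains all but $O(n^{d-1})$ members of $F_p$.

Let $G_p$ consist of all orderings of the members of $F_p$ contained in $S_p$. These sets satisfy the hypothesis of Lemma 4 with $\eta=O(P/n)$. Hence
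$$W\ge\frac MP\ge\frac2P\sum_p|S_p|-\frac{2n}P\ge2n\theta+\frac2dn\theta^2-\frac{2n}P-O(n\theta^{5/2}+P\theta).\qquad∎$$

The same bound holds when the arithmetic of an atomic algorithm is balanced instead of its storage.

**Corollary 3.** *Let $d=3$. Suppose, as in [2, Theorem 1], that an atomic algorithm starts with one copy of $x$ and of the entries $a_{ijk}$ with $i>j>k$, ends with one copy of $y$, and divides the triples $i>j>k$ evenly among the processors. Then*
$$W\ge\frac{2n}{P^{1/3}}+\frac23\cdot\frac n{P^{2/3}}-O\Big(\frac n{P^{5/6}}+P^{2/3}\Big).$$

*Proof.* Set the entries with a repeated index to zero. This gives a smooth algorithm on an entrywise layout. Each processor accesses $\binom n3/P$ entries and receives at most $W$ of them. If $W\le3n$, then (2) follows. The proof of Theorem 2 uses balance only through (2). ∎

## 6 Projective and Coded Block Partitioning

Our two distributions have a common form. Processor $o$ owns a part $x^{(o)}$ of $x$, of length $n/P$, and the corresponding part $y^{(o)}$ of $y$. For fixed matrices $E_{p,o}$, with $E_{p,p}$ the identity, the *local variables* of processor $p$ are the entries of the vectors
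$$z_{p,o}=E_{p,o}\,x^{(o)}.$$
Let $\mathcal L_p\subseteq\mathcal F$ be spanned by the monomials of degree $d$ in the local variables of $p$. We need a balanced layout with $U_p\subseteq\mathcal L_p$.

### 6.1 Balancing the data distribution

Hall's theorem is used in [2] to distribute diagonal blocks. We use its linear version, Rado's theorem [11]: finitely many finite sets of vectors have linearly independent representatives if, for every $j$, the union of any $j$ of the sets has rank at least $j$.

**Lemma 6.** *Suppose that $\sum_p\mathcal L_p=\mathcal F$, and that $\rho(I)=\dim\sum_{p\in I}\mathcal L_p$ is invariant under a transitive group $\Gamma$ of permutations of the processors. Then there is a balanced layout in which each $U_p$ has a basis of monomials in the local variables of $p$.*

*Proof.* Choose a basis of $\mathcal F$ from the local monomials, with $b_p$ of them taken from processor $p$. For $\gamma\in\Gamma$ we have $\rho(I)=\rho(\gamma I)\ge\sum_{p\in\gamma I}b_p$. Averaging over $\Gamma$ gives $\rho(I)\ge|I|N/P$.

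Rado's theorem therefore applies to $\lfloor N/P\rfloor$ copies of each processor's set of local monomials. Extend the resulting independent set to a basis of $\mathcal F$ with further local monomials, and let $U_p$ be spanned by those taken from $p$. ∎

### 6.2 Projective distribution

Let $q$ be a prime power, and put
$$P=1+q+\dots+q^d,\qquad r=1+q+\dots+q^{d-1},\qquad n=Prb$$
for an integer $b\ge1$. The projective space of dimension $d$ over $\mathbb F_q$ has $P$ points and $P$ hyperplanes. Each hyperplane has $r$ points, each point lies on $r$ hyperplanes, and two distinct hyperplanes share $(r-1)/q$ points.

Identify the processors with the hyperplanes. Give each point a block of $rb$ indices, and let each hyperplane through that point own $b$ of them. The local variables of $p$ are all the $x_i$ in the blocks of its points.

Any $d$ points lie on a hyperplane, so $\sum_p\mathcal L_p=\mathcal F$. The projective linear group permutes the blocks and is transitive on hyperplanes. Lemma 6 thus gives a balanced entrywise layout.

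### 6.3 Coded distribution

Now let $P$ be arbitrary. Take integers $q,b\ge1$ and $0\le c<P$, and put $n=qPb$. Number the processors modulo $P$, and split each $x^{(o)}$ into $b$ *groups* of $q$ variables.

A group owned by $o$ is *served* by the processors $o,o+1,\dots,o+P-c-1$. The local variables of $p$ are its own entries of $x$, together with a single linear form $\ell_{p,j}$ in the variables of each other group $j$ that it serves.

**Lemma 7.** *For a generic choice of the forms $\ell_{p,j}$, the hypotheses of Lemma 6 hold in each of the following cases:*

*(a) $P-dc\ge q^d$;*

*(b) $c=0$, $q\ge d\ge3$ and $P=q^d-d(q-1)$.*

*Proof.* Each $\rho(I)$ is the rank of a matrix whose entries are polynomials in the coefficients of the $\ell_{p,j}$. A generic choice maximizes all these ranks at once. Shifting the processors and their groups cyclically turns one choice into another, so the maximal ranks are invariant under cyclic shifts.

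It remains to show that the local monomials span $\mathcal F$. For a multiset $J$ of $d$ groups, let $\mathcal F_J$ be the space of forms whose degree in each group is its multiplicity in $J$. Then $\mathcal F=\bigoplus_J\mathcal F_J$ and $\dim\mathcal F_J\le q^d$. Spanning $\mathcal F_J$ is a Zariski open condition, so it suffices to achieve it for each $J$ separately.

Powers of linear forms span all real forms of a given degree. Hence $\mathcal F_J$ is spanned by the products $\prod_{j\in J}\ell_j$, with one linear form $\ell_j$ for each distinct group. If $p$ serves all groups of $J$, we can choose its forms so that $\mathcal L_p$ contains any prescribed product of this kind. The choices for different processors are independent. Each such processor can therefore raise the dimension of the span by one, until it is all of $\mathcal F_J$.

In case (a), at least $P-dc\ge q^d$ processors serve all groups of $J$, which is enough. In case (b), all processors do, and there are three possibilities.

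- *Some group is repeated in $J$.* Since $q^{d-1}\ge2d$,
$$\dim\mathcal F_J\le\binom{q+1}2q^{d-2}=q^d-\tfrac12q^{d-1}(q-1)\le P.$$
- *The groups are distinct and one processor owns at least two of them.* This processor supplies at least $q^2$ dimensions. The other $P-1$ supply the rest, because $q^2-1\ge d(q-1)$.
- *The groups have distinct owners $p_1,\dots,p_d$.* Index the monomials of $\mathcal F_J$ by $[q]^d$. Let $p_k$ take the $k$th variable of each of the other groups. It then supplies the $q$ monomials whose index equals $k$ in every position except possibly position $k$. As $d\ge3$, these $d$ sets of monomials are disjoint. The other $P-d=q^d-dq$ processors supply the rest. ∎

The forms and the layout depend only on $n,P,d,q,c$, and not on the tensor. Converting a tensor to this layout requires one linear system of order at most $q^d$ for each $J$.

## 7 Algorithm

In both layouts, $f_p(x)=\tilde f_p(z_p)$, where $z_p=(z_{p,o})_o$ and $\tilde f_p$ is a form with at most $\dim U_p$ terms. Processor $p$ stores the coefficients of $\tilde f_p$. Processor numbers are taken modulo $P$, and empty messages are skipped.

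> **Algorithm 1: Parallel STTSV, on processor $p$**
>
> **Require:** $\tilde f_p$ and $x^{(p)}$. **Ensure:** $y^{(p)}$.
>
> 1. Set $z_{p,p}=x^{(p)}$.
> 2. For $i=1,\dots,P-1$, send $E_{p+i,p}\,x^{(p)}$ to $p+i$ and receive $z_{p,p-i}$ from $p-i$.
> 3. Compute $u_p=\nabla\tilde f_p(z_p)$, and split it into parts $u_{p,o}$ matching the $z_{p,o}$.
> 4. For $i=1,\dots,P-1$, send $u_{p,p-i}$ to $p-i$ and receive $u_{p+i,p}$ from $p+i$.
> 5. Return $y^{(p)}=\sum_oE_{o,p}^{\mathsf T}u_{o,p}$.

Since $f(x)=\sum_p\tilde f_p(z_p)$, the chain rule shows that the output is $\nabla f(x)$.

### 7.1 Computational Cost Analysis

A balanced layout has $\dim U_p<N/P+P$. Step 3 is a sequential STTSV that performs at most $d$ multiplications of $d$ factors for each stored coefficient. For $d=3$ this is at most $n^3/(2P)+O(n^2/P)$ ternary multiplications, the same leading term as in [2]. In the coded distribution, steps 2 and 5 add $O(Pbq)=O(n)$ operations per processor.

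### 7.2 Communication Cost Analysis

In each iteration of steps 2 and 4, all processors send and receive messages of the same length. The cost $W$ is therefore also the bandwidth cost along the critical path.

**Theorem 4.** *Let $d\ge2$, let $q$ be a prime power, and put $P=1+q+\dots+q^d$ and $r=(P-1)/q$. If $Pr$ divides $n$, then Algorithm 1 runs on a balanced entrywise layout with*
$$W=\frac{2n(r-1)}P=\frac{2n}{P^{1/d}}+\frac2d\cdot\frac n{P^{2/d}}-\frac{2n}P+O\Big(\frac n{P^{3/d}}\Big).$$
*In particular, the constant $2/d$ in Theorem 2 cannot be increased.*

*Proof.* Use the distribution of Section 6.2. Each processor sends $2(P-1)=2qr$ messages of $b(r-1)/q$ words. Thus $W=2r(r-1)b=2n(r-1)/P$.

From $P=q^d(1+q^{-1}+O(q^{-2}))$ we obtain $1/q=\theta+\theta^2/d+O(\theta^3)$. The expansion follows because $r/P=1/q-1/(qP)$ and $1/(qP)=O(\theta^3)$. ∎

**Theorem 5.** *Algorithm 1 runs on a balanced layout with the following costs.*

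*(a) Let $d\ge2$, let $P$ be arbitrary, and put $q=\lfloor P^{1/d}\rfloor$. If $qP$ divides $n$, then*
$$W\le\frac{2n}{P^{1/d}}+\frac{2(d-1)n}{P^{3/d}}.$$

*(b) Let $q\ge d\ge3$ be integers and $P=q^d-d(q-1)$. If $qP$ divides $n$, then*
$$W\le\frac{2n}{P^{1/d}}-\frac{2n}P+\frac{(d-1)qn}{P^2}.$$

*Proof.* With the distribution of Section 6.3, each processor sends $2(P-c-1)$ messages of $b$ words. Hence
$$W=\frac{2n}q\Big(1-\frac{c+1}P\Big).\tag{3}$$

(a) Take $c=\lfloor(P-q^d)/d\rfloor$, so that Lemma 7(a) applies. Put $\kappa=q\theta$. Then $1/2\le\kappa\le1$, $1-\kappa\le\theta$, and $(c+1)/P\ge(1-\kappa^d)/d$. Taylor's theorem gives $\kappa^d\le1-d(1-\kappa)+\binom d2(1-\kappa)^2$. Substituting in (3),
$$W\le2n\theta\,\frac{d-1+\kappa^d}{d\kappa}\le2n\theta\Big(1+\frac{(d-1)(1-\kappa)^2}{2\kappa}\Big)\le2n\theta\big(1+(d-1)\theta^2\big).$$

(b) Take $c=0$, so that Lemma 7(b) applies. By Taylor's theorem,
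$$q\theta=\Big(1+\frac{d(q-1)}P\Big)^{1/d}\ge1+\frac{q-1}P-\frac{(d-1)q^2}{2P^2}.$$
Multiplying by $2n/q$ and using (3) gives $2n\theta\ge W+2n/P-(d-1)qn/P^2$. ∎

Since $q/P\to0$ in part (b), both terms $2nP^{-1/d}$ and $-2n/P$ of Theorem 1 are sharp for $d\ge3$. Agreement is close even on small machines. For $d=3$ and $P=21$, Theorem 1 gives $W\ge0.629n-5$, while (3) gives $W=40n/63<0.635n$.

For $d=3$ and $P=q^3+q$, the algorithm of [2] costs
$$\frac{2n}q\cdot\frac{q^2+q-1}{q^2+1}\ge\frac{2n}q.$$
By (3), the coded algorithm is cheaper for every such $P$. For the running example $P=30$ of [2], the cost falls from $33n/45$ to $28n/45$. For large $P$, no balanced distribution of entries can match it.

**Corollary 6.** *For each $d\ge3$ there is a constant $C$ with the following property. Let $P\ge C$, and let $n\ge CP^{1+1/d}$ be a multiple of $P\lfloor P^{1/d}\rfloor$. Then every smooth algorithm on a balanced entrywise layout costs at least $nP^{-2/d}/d$ more than the coded algorithm.*

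*Proof.* We have $1/P\le\theta^3$. By Theorems 2 and 5(a), the difference in cost is at least
$$n\theta^2\Big(\frac2d-O\big(\theta^{1/2}+P^{1+1/d}/n\big)\Big),$$
which is at least $n\theta^2/d$ when $C$ is large enough. ∎

## 8 Conclusion

For smooth algorithms on balanced layouts, with $P\to\infty$ and $n\gg P^{1+1/d}$, the leading term $2nP^{-1/d}$ of the STTSV lower bound does not depend on how the arithmetic is organized. For $d\ge3$, the next term depends on how the tensor is stored. Storing entries forces an additional $(2/d-o(1))nP^{-2/d}$ words, and projective spaces attain this constant. Storing linear combinations removes that term for every $P$.

Several questions remain. We have matched Theorem 2 only for the processor counts of projective spaces, and the term $-2n/P$ of Theorem 1 only for those of Theorem 5(b). Our lower bounds do not cover replicated tensors or nonlinear encodings. Finally, the coded algorithm is analyzed in exact arithmetic, and a practical version would need well-conditioned forms $\ell_{p,j}$.
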